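\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\gv}{\mathbf g}
\newcommand{\nv}{\mathbf n}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\QU}{\mathtt{Quantum}}
\newcommand{\SW}{\mathtt{SW}}
\newcommand{\SPO}{\mathtt{SPO}}
\DeclareMathOperator{\dist}{dist}

\title{Quantum Correlated Equilibria with Two Types and Two Actions:\\
Non-Closure and Unbounded Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated, belief-invariant and communication equilibria of a game of incomplete information have canonical forms, in which the size of the advice is bounded by the size of the game. We show that this cannot be extended to quantum correlated equilibria, even for two players with two types and two actions each. This is the CHSH scenario, where the set of quantum correlations is closed and generated by qubits.

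We prove that there is a game of this size, with non-explicit real payoffs, whose set of quantum correlated equilibria is not closed. For a suitable linear social payoff, no shared quantum state of finite or infinite dimension attains the supremum. One EPR pair attains it when accompanied by continuously distributed private signals.

We derive two consequences for social welfare. For every $D$, some game of the same size with integer payoffs has no welfare-optimal quantum correlated equilibrium of local dimension at most $D$. With a third player who has one type and two actions, and with real payoffs, the EPR pair with continuous signals beats all quantum correlated equilibria by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A mediator can steer selfish players toward a good outcome by giving them correlated advice. When the players have private types, quantum advice can do better than classical advice, and the mediator still learns nothing about the types \cite{LaMura,Pappa}. Auletta, Ferraioli, Rai, Scarpa and Winter \cite{AFRSW} placed the resulting \emph{quantum correlated equilibria} in a common framework with correlated, belief-invariant and communication equilibria.

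The three non-quantum classes have a finite normal form: the advice can be an action, or a map from types to actions. For the quantum class, \cite{AFRSW} allows a shared state of any finite dimension. Abbott, Mhalla and Pocreau \cite{AMP} point out that no canonical quantum solution is apparent. Wang, Scarpa and Winter \cite{WSW} show that even separable states create new equilibria. They record that the non-quantum classes are compact polytopes and that the quantum class is convex. This leaves a basic question: how much quantum advice does a small game need?

Without incentives the picture is well understood. The set of quantum correlations is not closed in general \cite{Slofstra,DPP}, and some correlations need infinite dimension \cite{CS,Beigi}. Recent work shows that both phenomena occur with three binary measurements per party \cite{Pauwels,Coladangelo,Douglas}. With two binary measurements per party, the setting of the CHSH game, neither occurs. Every correlation there is a mixture of two-qubit correlations, and the set is closed \cite{Masanes,Beigi}. In particular, qubits suffice for optimal welfare in full coordination games of this size. One might expect a similar bound when interests conflict.

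\paragraph{Our contribution.}
We show that there is no such bound. Say that a game has \emph{CHSH size} if it has two players, each with two types and two actions.
\begin{enumerate}
\item Some game of CHSH size has a non-closed set of quantum correlated equilibria (Theorem~\ref{thm:main}). For a suitable social payoff, local dimension $D$ falls short of the supremum by an amount between $D^{-O(1)}$ and $O(1/D)$. Infinite-dimensional states fall short too, while one EPR pair with continuous private signals attains the supremum. The payoffs are real numbers obtained from an implicit function theorem. The social payoff is linear in the correlation, but it is not the sum of the players' payoffs.
\item For that sum, the social welfare, no dimension bound holds uniformly over games of CHSH size with integer payoffs (Theorem~\ref{thm:welfare}).
\item With a third player who only decides whether to take part, the shortfall becomes an arbitrarily large gap in welfare (Theorem~\ref{thm:three}).
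\end{enumerate}
The size cannot be reduced. If one of the two players loses a type or an action, the set of equilibria is compact and bounded dimension suffices (Proposition~\ref{prop:small}).

The mechanism is as follows. Two binary measurements decompose into qubit blocks, each labelled by an angle. A player can read her own label, so her incentive constraints must hold for every value of it. We build a game in which the optimal pair of labels lies on a closed curve. The constraints of the two players make its distribution invariant under two reflections of the curve, whose composition is an irrational rotation.

The closest earlier idea is due to Stein, Ozdaglar and Parrilo \cite{SOP}. They use irrational rotations to construct extreme correlated equilibria of infinite support in the mixed extension of matching pennies. Their game is zero-sum, so all those equilibria have the payoffs of a finite one. Extreme points of infinite support also occur for joint posterior beliefs \cite{ABST}. Here the rotation has to be \emph{forced} by an objective, and a game of CHSH size offers only a few parameters with which to force it. We use the technique of KAM theory with adjustable parameters \cite{Moser,Zehnder}, in the form of a theorem of Hamilton \cite{Hamilton}.

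\paragraph{Organization of the paper.}
Section~\ref{sec:prel} gives the definitions and our running example. Section~\ref{sec:angles} describes its equilibria by distributions of two angles. Section~\ref{sec:curve} constructs the curve and proves non-closure. Section~\ref{sec:welfare} treats social welfare and smaller games, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prel}

\subsection{Games and quantum equilibria}

In a game of CHSH size the types are $t_1,t_2\in\{0,1\}$, the actions are $a_1,a_2\in\{\pm1\}$, and the payoffs are $v_1(\mathbf t,\mathbf a)$ and $v_2(\mathbf t,\mathbf a)$. In the games that we construct, the prior is uniform. The \emph{social welfare} is $\SW=\EE[v_1+v_2]$. As in \cite{AFRSW}, any further function $v(\mathbf t,\mathbf a)$ defines a \emph{social payoff} $\SPO=\EE[v]$.

A \emph{quantum solution} consists of a density operator $\rho$ on $\mathcal H_1\otimes\mathcal H_2$ and a binary measurement for each type of each player. We write the measurements as Hermitian operators $A_0,A_1$ on $\mathcal H_1$ and $B_0,B_1$ on $\mathcal H_2$ of norm at most $1$. We put $\avg{O}=\operatorname{Tr}\rho O$ and $C_{ij}=\avg{A_iB_j}$.

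\begin{definition}[Quantum correlated equilibrium \cite{AFRSW}]
A quantum solution is a \emph{quantum correlated equilibrium} if no type of any player gains by performing another measurement on that player's system.
\end{definition}

Let $\QU_D(G)$ be the compact set of correlations $Q(\mathbf a\mid\mathbf t)$ of equilibria with $\dim\mathcal H_i\le D$. The set studied in \cite{AFRSW} is $\QU(G)=\bigcup_D\QU_D(G)$. We write $\QU_\infty(G)$ when arbitrary separable Hilbert spaces are allowed.

We also use \emph{solutions with signals}. Here the mediator hands out a finite-dimensional state and sends each player a private classical signal. The signals have an arbitrary joint distribution, independent of the types. Measurements and deviations may depend measurably on the player's signal. Finitely many signals can be stored in orthogonal basis states, so an equilibrium with finitely many signals is an ordinary quantum correlated equilibrium.

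\paragraph{Example: the game $G(h,k)$.}
For real $h,k$, the payoffs are as follows, where brackets denote indicators.
\[
\begin{array}{c|cccc}
(t_1,t_2)&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
v_1&-[a_1=1,\ a_2=-1]&0&h\,a_1a_2&a_1a_2\\
v_2&-[a_1=-1,\ a_2=1]&k\,a_1a_2&0&a_1a_2
\end{array}
\]
Each type $0$ can secure its maximal payoff $0$ with a constant action. Hence both types $0$ are best responding if and only if $C_{00}=1$. Type $1$ of player 1 maximizes $hC_{10}+C_{11}$, and type $1$ of player 2 maximizes $kC_{01}+C_{11}$.

\subsection{An implicit function theorem}

We use tame Fr\'echet spaces and smooth tame maps in the sense of \cite{Hamilton}. Our spaces are products of finite-dimensional spaces and direct summands of $C^\infty(\RR/2\pi\mathbb Z)$. Differentiation, products, composition with a fixed smooth function, and linear maps that lose a bounded number of derivatives are smooth tame. So are compositions of such maps.

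\begin{fact}[{\cite[Part III, Theorem 3.3.1]{Hamilton}}]\label{fact:ham}
Let $E(u,\eps)$ be a smooth tame map between tame Fr\'echet spaces, defined near $(u_0,0)$, with $E(u_0,0)=0$. Suppose there are smooth tame maps $V(u,\eps)e$, linear in $e$, and $T(u,\eps)\{e',e\}$, bilinear in $e',e$, such that near $(u_0,0)$
\[
D_uE(u,\eps)\,V(u,\eps)e=e+T(u,\eps)\{E(u,\eps),e\}.
\]
Then every neighbourhood of $u_0$ contains a zero of $E(\cdot,\eps)$ for all sufficiently small $\eps$.
\end{fact}

\section{Equilibria as distributions of angles}\label{sec:angles}

\subsection{Reduction to the circle}

\begin{definition}[Circle equilibrium]
A \emph{circle equilibrium} is a distribution of two angles $(\theta,\phi)$ such that almost surely
\begin{equation}\label{eq:circle}
\EE[h+e^{i\phi}\mid\theta]\in\RR_{\ge0}\,e^{i\theta},\qquad
\EE[k+e^{i\theta}\mid\phi]\in\RR_{\ge0}\,e^{i\phi}.
\end{equation}
Its \emph{correlators} are $(C_{10},C_{01},C_{11})=\EE(\cos\theta,\cos\phi,\cos(\theta-\phi))$.
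\end{definition}

\begin{lemma}\label{lem:reduce}
\emph{(a)} Every circle equilibrium gives an equilibrium of $G(h,k)$ with the same correlators, using one EPR pair and the signals $\theta,\phi$.

\emph{(b)} For every equilibrium in $\QU_\infty(G(h,k))$ there is a circle equilibrium with the same correlators, in which the law of $(\cos\theta,\cos\phi)$ is absolutely continuous with respect to the product of its marginals. If the local dimension is at most $D$, then $\theta$ takes at most $4D$ values.
\end{lemma}

\begin{proof}
(a) Let $O(\alpha)=\cos\alpha\,\sigma_z+\sin\alpha\,\sigma_x$. On an EPR pair, $\avg{O(\alpha)\otimes O(\alpha')}=\cos(\alpha-\alpha')$. The types $0$ measure $O(0)$, and the types $1$ measure $O(\theta)$ and $O(\phi)$. Then $C_{00}=1$. Any binary measurement $N$ of player 1 satisfies $\avg{N\otimes O(\alpha)}=\operatorname{Re}(\bar\zeta e^{i\alpha})$ for all $\alpha$, for some $|\zeta|\le1$. By \eqref{eq:circle}, the choice $\zeta=e^{i\theta}$ is optimal. The same holds for player 2.

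(b) Replace each observable $A$ by
$\left(\begin{smallmatrix}A&\sqrt{1-A^2}\\ \sqrt{1-A^2}&-A\end{smallmatrix}\right)$
and keep the state in the first summand. This doubles the dimension. It preserves the equilibrium, since a deviation compresses to the first summand. So we may assume $A_i^2=B_j^2=1$, and then $C_{00}=1$ gives $A_0\rho=B_0\rho$.

We use the standard decomposition of two reflections \cite{Halmos}. The operator $\mathsf c_1=\frac12(A_0A_1+A_1A_0)$ commutes with $A_0$ and $A_1$. The operator $A_1-\mathsf c_1A_0$ anticommutes with $A_0$ and has square $1-\mathsf c_1^2$. If $\hat A$ is its sign, taken to be zero on its kernel, then
\[
A_1=\mathsf c_1A_0+\sqrt{1-\mathsf c_1^2}\;\hat A .
\]
Define $\mathsf c_2$ and $\hat B$ in the same way. Let $\Pi$ be the joint spectral measure of $\mathsf c_1$ and $\mathsf c_2$, and draw $(c_1,c_2)$ with law $\avg{\Pi(\cdot)}$.

For a Borel set $S$, the number $\avg{\Pi(S)\hat AB_0}=\avg{\Pi(S)\hat AA_0}$ is the expectation of both a Hermitian and an anti-Hermitian operator, so it vanishes. Likewise $\avg{\Pi(S)A_0\hat B}=0$. Also $\avg{\Pi(S)A_0B_0}=\avg{\Pi(S)}$. The signed measure $\avg{\Pi(\cdot)\hat A\hat B}$ has a density $\zeta\in[-1,1]$ with respect to $\avg{\Pi(\cdot)}$. Given $(c_1,c_2)$, draw signs $\sigma_1,\sigma_2$ with probability $(1+\zeta\sigma_1\sigma_2)/4$. Put $\theta=\sigma_1\arccos c_1$ and $\phi=\sigma_2\arccos c_2$.

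For a Borel function $\alpha$, the operator $N=\cos\alpha(\mathsf c_1)A_0+\sin\alpha(\mathsf c_1)\hat A$ has norm at most $1$. The identities above give
\[
\avg{NB_0}=\EE\cos\alpha(c_1),\qquad
\avg{NB_1}=\EE\cos\bigl(\alpha(c_1)-\sigma_1\phi\bigr).
\]
For $\alpha=\arccos$ we have $N=A_1$, which gives $C_{10}$ and $C_{11}$. This choice maximizes $h\avg{NB_0}+\avg{NB_1}$, so
\[
\EE[h+e^{i\sigma_1\phi}\mid c_1]\in\RR_{\ge0}\,e^{i\arccos c_1}.
\]
The pair $(c_1,\sigma_1\phi)$ is independent of $\sigma_1$, so the first condition in \eqref{eq:circle} follows. The second condition and $C_{01}$ follow by symmetry.

Let $\rho_1,\rho_2$ be the reduced states. If $S$ is null for the product of the marginals, then $\Pi(S)$ annihilates the support of $\rho_1\otimes\rho_2$. That support contains the support of $\rho$, so $\avg{\Pi(S)}=0$. Finally, in dimension $D$ the operator $\mathsf c_1$ has at most $2D$ eigenvalues.
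\end{proof}

\subsection{Coordinates and observable quantities}

From now on we write $h=1/\eta-1$ and $k=r\eta-1$, and we assume
\begin{equation}\label{eq:range}
0<\eta\le1/40,\qquad r\ge1/5 .
\end{equation}
We use the coordinates $x=\eta^{-1}\sin\theta$ and $y=\sin\phi$. On the box $\cK=[-2,2]\times[-0.999,0.999]$ define
\begin{align*}
c_1&=\sqrt{1-\eta^2x^2},& U_1&=\frac{x^2}{1+c_1},& R_1&=y-\frac{x(1-\eta U_2)}{c_1},& K_1&=\frac{4U_1(U_2-\eta U_1)}{c_1},\\
c_2&=\sqrt{1-y^2},& U_2&=\frac{y^2}{1+c_2},& R_2&=x-\frac{y(r-\eta U_1)}{c_2},& K_2&=\frac{4U_2(rU_2-\eta U_1)}{c_2}.
\end{align*}
These formulas are also smooth at $\eta=0$. Call a distribution on $\cK$ \emph{balanced} if $\EE[R_1\mid x]=\EE[R_2\mid y]=0$.

\begin{lemma}\label{lem:coord}
The circle equilibria are exactly the balanced distributions, via $\theta=\arcsin\eta x$ and $\phi=\arcsin y$. On them, $\EE U_1$, $\EE K_1$ and $\EE K_2$ are affine functions of the correlators, in which $C_{11}$ has coefficient $0$, $-4/\eta^2$ and $4/\eta$ respectively.
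\end{lemma}

\begin{proof}
In a circle equilibrium, $\EE[h+e^{i\phi}\mid\theta]$ lies in the unit disc centred at $h>1$. Hence $\cos\theta>0$ and $|\sin\theta|\le1/h$, which gives $|x|\le2$. Since $c_1=1-\eta^2U_1$, we have
\[
k+e^{i\theta}=\eta(r-\eta U_1+ix),\qquad r-\eta U_1\ge1/10 .
\]
Hence $\cos\phi>0$ and $|\tan\phi|\le20$, which gives $|y|\le0.999$. On $\cK$ both vectors in \eqref{eq:circle} have positive real part. So \eqref{eq:circle} only prescribes their slopes, and these conditions read $\EE[R_1\mid x]=\EE[R_2\mid y]=0$.

Put $Z=xy+\eta U_1U_2$. Using $c_1=1-\eta^2U_1$ and $c_2=1-U_2$, one checks
\begin{gather*}
\cos(\theta-\phi)=1-\eta^2U_1-U_2+\eta Z,\\
\eta K_1=4(2U_1-Z+xR_1),\qquad K_2=4(Z-2rU_2-yR_2).
\end{gather*}
The terms $xR_1$ and $yR_2$ have mean zero, and the claim follows.
\end{proof}

We will also need an inequality that controls large angles. Write $z=(x,y)$.

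\begin{lemma}\label{lem:coercive}
There is $\varrho>0$ such that, for all $(r,\eta,m,n,\lambda_1,\lambda_2)$ close to $(\frac14,0,\frac34,0,-1,-\frac14)$,
\[
mK_1-nK_2+\lambda_1x^3R_1+\lambda_2y^3R_2\ \ge\ \varrho|z|^4\qquad\text{on }\cK.
\]
\end{lemma}

\begin{proof}
At the given point the left side equals
\[
\Bigl(x^2-\frac{xy}2+\frac{y^2}4\Bigr)^2+\frac32x^2\Bigl(U_2-\frac{y^2}2\Bigr)+\frac{y^4}{16}\Bigl(\frac1{c_2}-1\Bigr).
\]
The quadratic form is positive definite and the other two terms are nonnegative. In general the left side is a combination of monomials of degree four, with coefficients jointly continuous in $z$ and the parameters. So the bound persists nearby.
\end{proof}

\section{An optimal equilibrium on a closed curve}\label{sec:curve}

For parameters $p=(r,\eta,m,n,\nu)$, a constant $\kappa$ and a scale $\eps$, define on $\cK/\eps$
\[
R_i^\eps(z)=\frac{R_i(\eps z)}{\eps},\qquad
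J^\eps(z)=\frac{(mK_1-nK_2)(\eps z)}{\eps^4}-\frac{2\nu\,U_1(\eps x)}{\eps^2}+\kappa .
\]
The functions $R_i^\eps$ are odd in $z$ and $J^\eps$ is even. They extend smoothly to $\eps=0$, where
\[
R_1^0=y-x,\qquad R_2^0=x-ry,\qquad
J^0=m(x^2y^2-\eta x^4)-n(ry^4-\eta x^2y^2)-\nu x^2+\kappa .
\]
By Lemma~\ref{lem:coord}, $-\EE J^\eps$ is a social payoff. We will bound it by finding functions $f_1,f_2$ such that $J^\eps+f_1(x)R_1^\eps+f_2(y)R_2^\eps$ is nonnegative and vanishes exactly on a curve.

\subsection{The limit of small angles}

The ellipse $\tau\mapsto(\cos\tau,\beta\cos(\tau-\omega))$ is the zero set of
\[
\Psi=x^2-\frac{2\cos\omega}{\beta}\,xy+\frac{y^2}{\beta^2}-\sin^2\omega .
\]

\begin{lemma}\label{lem:limit}
For $(\omega,\beta,r)$ close to $(\frac\pi3,2,\frac14)$ there are $\eta,m,n,\nu,\kappa$ and odd cubic polynomials $f_1^0,f_2^0$, all depending smoothly on $(\omega,\beta,r)$, such that
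\begin{equation}\label{eq:square}
J^0+f_1^0(x)R_1^0+f_2^0(y)R_2^0=\Psi^2,\qquad m\eta=4\beta^{-1}\cos\omega-1 .
\end{equation}
At $(\frac\pi3,2,\frac14)$ we have $(\eta,m,n)=(0,\frac34,0)$, and the leading coefficients of $f_1^0,f_2^0$ are $-1,-\frac14$.
\end{lemma}

\begin{proof}
Subtract multiples of $x^3R_1^0$, $y^3R_2^0$, $xR_1^0$ and $yR_2^0$ from $\Psi^2$ to remove the monomials $x^3y$, $xy^3$, $xy$ and $y^2$. What remains is a combination of $x^4,y^4,x^2y^2,x^2,1$, in which $x^4$ has coefficient $1-4\beta^{-1}\cos\omega$. The last two coefficients determine $\nu$ and $\kappa$. The first three must equal $(-m\eta,-nr,m+n\eta)$.

At the given point, the quartic part of $\Psi^2$ is $\frac34x^2y^2-x^3R_1^0-\frac14y^3R_2^0$, so $(\eta,m,n)=(0,\frac34,0)$ is a solution. The Jacobian determinant in $(\eta,m,n)$ is $\pm r(m-n\eta)\neq0$, so the solution extends smoothly.
\end{proof}

Fix $\omega<\pi/3$ such that $\omega/\pi$ is a quadratic irrational. Our \emph{base point} is $\beta=1/\cos\omega$, $r=\cos^2\omega$. There $m\eta=4r-1>0$. We take $\omega$ so close to $\pi/3$ that \eqref{eq:range}, the inequality $m+n\eta>0$ and Lemma~\ref{lem:coercive} all hold in a neighbourhood of the base point, with $\lambda_i$ the leading coefficient of $f_i^0$. On the base ellipse,
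\begin{equation}\label{eq:onellipse}
R_1^0=\tan\omega\,\sin\tau,\qquad R_2^0=-\sin\omega\,\sin(\tau-\omega).
\end{equation}

\subsection{Two linear equations}

Put $\omega_1=0$ and $\omega_2=\omega$. Let $\cE$ be the space of smooth $\pi$-periodic functions of $\tau$. Let $\cE_i^+$ and $\cE_i^-$ be its subspaces of functions that are even and odd about $\omega_i$. Let $\cS_i$ be the space of smooth functions that are even about $\omega_i$ and change sign under $\tau\mapsto\tau+\pi$.

At frequency $2j$, the functions $\sin2j\tau$ and $\sin2j(\tau-\omega)$ form a basis with determinant $\pm\sin2j\omega$, and so do the two cosines. Our choice of $\omega$ gives $|\sin2j\omega|=\Omega(1/j)$. Therefore
\begin{equation}\label{eq:split}
\cE=\RR\oplus\cE_1^-\oplus\cE_2^-,\qquad \cE=\cE_1^++\cE_2^+,
\end{equation}
and the components are given by linear maps that lose a bounded number of derivatives.

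\begin{lemma}\label{lem:linear}
\emph{(a)} Let $q_1,q_2\in\cE$ have no zeros. There is a positive $w\in\cE$ with $wq_i\in\cE_i^+$ for $i=1,2$. Every $e\in\cE$ is uniquely of the form
\[
e=\hat F_1q_1\sin\tau+\hat F_2q_2\sin(\tau-\omega)+\hat\kappa,\qquad \hat F_i\in\cS_i,\ \hat\kappa\in\RR,
\]
and $\hat\kappa=\int we/\int w$.

\emph{(b)} Let $X\in\cS_1$ and $Y\in\cS_2$ be such that $X'/\sin\tau$ and $Y'/\sin(\tau-\omega)$ have no zeros. Every $e\in\cE$ is uniquely of the form
\[
e=\dot XY'-\dot YX'+\delta X'Y',\qquad \dot X\in\cS_1,\ \dot Y\in\cS_2,\ \delta\in\RR .
\]
In both parts the solution is a smooth tame function of all the data.
\end{lemma}

\begin{proof}
(a) Write $\log|q_1/q_2|=e_1+e_2$ with $e_i\in\cE_i^+$, and take $w=\exp(e_1)/|q_1|=\exp(-e_2)/|q_2|$. Multiplication by $wq_i\sin(\tau-\omega_i)$ is a bijection from $\cS_i$ to $\cE_i^-$. Now apply the first splitting in \eqref{eq:split} to $w(e-\hat\kappa)$, which must have mean zero.

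(b) Evaluating at $0$ and $\omega$ forces $\dot X(0)=e(0)/Y'(0)$ and $\dot Y(\omega)=-e(\omega)/X'(\omega)$. Subtracting suitable multiples of $\cos\tau$ from $\dot X$ and of $\cos(\tau-\omega)$ from $\dot Y$, we may assume that these values are zero. Then $\dot X/X'$ ranges over $\cE_1^-$, $\dot Y/Y'$ ranges over $\cE_2^-$, and $e/(X'Y')\in\cE$. Divide the equation by $X'Y'$ and apply \eqref{eq:split}.

Dividing by $\sin(\tau-\omega_i)$ a function that vanishes at its zeros loses one derivative. So every step is smooth tame.
\end{proof}

\subsection{The curve persists}

Our unknown is $u=(X,Y,F_1,F_2,p,\kappa)$, with $X,F_1\in\cS_1$ and $Y,F_2\in\cS_2$. Put
\[
\gamma=(X,Y),\qquad \nv=(Y',-X'),\qquad
\partial_X=\frac1{X'}\frac{d}{d\tau},\qquad \partial_Y=\frac1{Y'}\frac{d}{d\tau}.
\]
The base value $u_0$ consists of the base ellipse, $F_1=f_1^0\circ X$, $F_2=f_2^0\circ Y$, and the parameters from Lemma~\ref{lem:limit}. Near $u_0$, the operator $\partial_X$ maps smooth $2\pi$-periodic functions that are even about $0$ to functions of the same kind, and $\partial_Y$ does the same about $\omega$.

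Evaluating $J^\eps$, $R_i^\eps$ and their gradients along $\gamma$, define
\begin{align*}
\gv&=\nabla J^\eps+F_1\nabla R_1^\eps+F_2\nabla R_2^\eps+(R_1^\eps\,\partial_XF_1,\ R_2^\eps\,\partial_YF_2),\\
E_0&=J^\eps+F_1R_1^\eps+F_2R_2^\eps\ \in\cE,\\
E_1&=\nv\cdot\gv\ \in\cE,\\
E_2&=\bigl(R_1^\eps(\gamma(0)),\,R_2^\eps(\gamma(\omega))\bigr)\ \in\RR^2 .
\end{align*}
If $F_1=f_1\circ X$ and $F_2=f_2\circ Y$, then $E_0$ and $\gv$ are the value and the gradient of $J^\eps+f_1R_1^\eps+f_2R_2^\eps$ along $\gamma$. Since $E_0'=\gamma'\cdot\gv$, we have
\begin{equation}\label{eq:g}
\gv=(E_0'\,\gamma'+E_1\,\nv)/|\gamma'|^2 .
\end{equation}

\begin{proposition}\label{prop:kam}
Every neighbourhood of $u_0$ contains a zero of $E=(E_0,E_1,E_2)$ for all sufficiently small $\eps$.
\end{proposition}

\begin{proof}
The map $E$ is smooth tame, and it vanishes at $(u_0,0)$ by \eqref{eq:square} and \eqref{eq:onellipse}. We construct the approximate inverse required by Fact~\ref{fact:ham}.

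\emph{The linearization.} For a variation $\dot u$, put $\hat F_1=\dot F_1-\dot X\partial_XF_1\in\cS_1$ and $\hat F_2=\dot F_2-\dot Y\partial_YF_2\in\cS_2$. The variation of $\partial_XF_1$ is then $\partial_X\hat F_1+\dot X\partial_X^2F_1$, and similarly for $F_2$. Let $\hat\gv$ be the variation of $\gv$ in the direction $(\hat F_1,\hat F_2,\dot p)$ with $\gamma$ held fixed. The chain rule gives
\[
\dot E_0=\hat F_1R_1^\eps+\hat F_2R_2^\eps+\dot\kappa+\ell(\dot p)+\gv\cdot\dot\gamma,\qquad
\dot\gv=\hat\gv+H\dot\gamma,\qquad \gv'=H\gamma'.
\]
Here $\ell(\dot p)=(\partial_pE_0)\dot p$. The matrix $H$ is the Hessian of $J^\eps+f_1R_1^\eps+f_2R_2^\eps$ along $\gamma$, with the derivatives of $f_1,f_2$ read as $\partial_X^jF_1$, $\partial_Y^jF_2$.

Put $\Lambda=\nv\cdot H\nv/|\gamma'|^2\in\cE$. At $(u_0,0)$ we have $H=2\nabla\Psi\nabla\Psi^T$, so $\Lambda>0$ nearby. Decomposing $\dot\gamma$ along $\nv$ and $\gamma'$ gives
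\[
\dot E_1=\nv\cdot\hat\gv+\Lambda\,(\dot XY'-\dot YX')
+\frac{\gamma'\cdot\dot\gamma}{|\gamma'|^2}\,\nv\cdot\gv'+\dot\nv\cdot\gv .
\]
Finally, define $q_i\in\cE$ by
\begin{equation}\label{eq:q}
R_i^\eps\circ\gamma=q_i\sin(\tau-\omega_i)+E_{2,i}\cos(\tau-\omega_i).
\end{equation}
By \eqref{eq:onellipse}, $q_1>0>q_2$ near $(u_0,0)$.

\emph{The approximate inverse.} Given a target $e=(e_0,e_1,e_2)$, we solve
\begin{align}
\hat F_1q_1\sin\tau+\hat F_2q_2\sin(\tau-\omega)+\dot\kappa&=e_0-\ell(\dot p),\label{eq:s1}\\
\dot XY'-\dot YX'+\delta X'Y'&=(e_1-\nv\cdot\hat\gv)/\Lambda,\label{eq:s2}\\
(\delta,\dot E_2)&=(0,e_2).\label{eq:s3}
\end{align}
We restrict $\dot p$ to be the derivative, at the base point and in a direction $(\dot\omega,\dot\beta,\dot r)$, of the family in Lemma~\ref{lem:limit}. The spaces $\cS_i$ stay fixed. For each such direction, Lemma~\ref{lem:linear} solves \eqref{eq:s1} and then \eqref{eq:s2} uniquely. So \eqref{eq:s3} is a system of three affine equations in $(\dot\omega,\dot\beta,\dot r)$, whose matrix depends smoothly and tamely on $(u,\eps)$.

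To compute this matrix at $(u_0,0)$, take $e=0$ and differentiate along the family the fact that \eqref{eq:square} and its gradient vanish on the ellipse. The first derivative shows that $\hat F_1=\dot f_1^0\circ X$ and $\hat F_2=\dot f_2^0\circ Y$ solve \eqref{eq:s1}. The second shows that
\[
\hat\gv+H\bigl(0,\ \dot\beta\cos(\tau-\omega)-\dot\omega Y'\bigr)^T=0 .
\]
Hence $\dot X=0$, $\dot Y=\dot\beta\cos(\tau-\omega)$ and $\delta=\dot\omega$ solve \eqref{eq:s2}. It follows that
\[
(\delta,\dot E_2)=(\dot\omega,\ \dot\beta\cos\omega,\ -r\dot\beta-\beta\dot r).
\]
This linear map is invertible, so the matrix is invertible near $(u_0,0)$. Thus \eqref{eq:s1}--\eqref{eq:s3} define a smooth tame map $\dot u=V(u,\eps)e$, linear in $e$.

\emph{The error.} By construction,
\[
D_uE\,Ve-e=\Bigl(\gv\cdot\dot\gamma+\sum_i\hat F_iE_{2,i}\cos(\tau-\omega_i),\ \
\frac{\gamma'\cdot\dot\gamma}{|\gamma'|^2}\,\nv\cdot\gv'+\dot\nv\cdot\gv,\ \ 0\Bigr).
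\]
By \eqref{eq:g}, this is a smooth tame bilinear expression in $E$ and $e$. Fact~\ref{fact:ham} applies.
\end{proof}

\subsection{A global certificate}

Choose zeros $u_\eps$ of $E$ with $u_\eps\to u_0$ as $\eps\to0$.

\begin{proposition}\label{prop:cert}
For all sufficiently small $\eps>0$ there are $C^2$ functions $f_1,f_2$ such that
\[
L=J^\eps+f_1(x)R_1^\eps+f_2(y)R_2^\eps
\]
vanishes on $\gamma$ and satisfies $L(z)=\Omega(\dist(z,\gamma)^2)$ on $\cK/\eps$.
\end{proposition}

\begin{proof}
The function $X$ is even and strictly monotone on $[0,\pi]$, so $F_1=f_1\circ X$ for a function $f_1$ on the range of $X$. Its first two derivatives are given by $\partial_XF_1$ and $\partial_X^2F_1$. Hence $f_1$ is $C^2$ up to the endpoints, and $f_1-f_1^0\to0$ in $C^2$ norm. Extend $f_1-f_1^0$ by its second-order Taylor polynomials at the endpoints, multiplied by a fixed cutoff. The extension is supported in $[-3,3]$ and still tends to $0$ in $C^2$. Do the same for $f_2$. By $E=0$ and \eqref{eq:g}, both $L$ and $\nabla L$ vanish on $\gamma$.

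On $\cK/\eps$ we have $R_i^\eps=O(|z|)$ and $U_1(\eps x)/\eps^2\le x^2$, uniformly in $\eps$. Lemma~\ref{lem:coercive} therefore gives
\[
L\ge\varrho|z|^4-O(1+|z|^2).
\]
So $L\ge1$ outside a disc that does not depend on $\eps$.

On this disc, $L\to\Psi^2$ in $C^2$. Fix an annulus $|\Psi|\le\delta_0$ so thin that the second radial derivative of $\Psi^2$ is positive on it. For small $\eps$, the second radial derivative of $L$ is bounded below there by a positive constant. Every ray from the origin meets $\gamma$ inside the annulus, so Taylor's formula along the ray gives the bound on the annulus. On the rest of the disc, $L\ge\delta_0^2/2$.
\end{proof}

Fix such an $\eps$, together with its parameters, and let $G=G(h,k)$ be the corresponding game. From now on we work in the scaled coordinates, and implied constants may depend on $G$. By Lemma~\ref{lem:coord} there are real numbers $s_0,s_{10},s_{01},s_{11}$ such that every balanced distribution satisfies
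\begin{equation}\label{eq:spo}
\SPO:=s_0+s_{10}C_{10}+s_{01}C_{01}+s_{11}C_{11}=-\EE J^\eps=-\EE L\le0 .
\end{equation}
Here $s_{11}=4(m+n\eta)/(\eta^2\eps^4)>0$. This is the social payoff of $v=s_0+4s_{t_1t_2}a_1a_2$, with $s_{00}=0$.

Since $E_2=0$, equation \eqref{eq:q} reads $R_i^\eps\circ\gamma=q_i\sin(\tau-\omega_i)$. Let $w$ be the weight from Lemma~\ref{lem:linear}(a). Then
\begin{equation}\label{eq:odd}
w\cdot(R_i^\eps\circ\gamma)\ \text{ is odd about }\omega_i\text{ and vanishes only at }\omega_i+\pi\mathbb Z .
\end{equation}

\begin{proposition}\label{prop:unique}
Exactly one balanced distribution has $\SPO=0$. It is the image $\mu^*$ under $\gamma$ of the probability measure proportional to $w\,d\tau$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cert} and \eqref{eq:spo}, a balanced distribution has $\SPO=0$ exactly when it is supported on $\gamma$. The curve $\gamma$ is embedded, being $C^1$-close to an ellipse. So we can write such a distribution as $w\lambda$ for a measure $\lambda$ on $\RR/2\pi\mathbb Z$.

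The functions of $X$ are exactly the even functions of $\tau$. By \eqref{eq:odd}, the condition $\EE[R_1^\eps\mid x]=0$ therefore says that $\lambda$ is invariant under $\tau\mapsto-\tau$. Likewise, $\EE[R_2^\eps\mid y]=0$ says that $\lambda$ is invariant under $\tau\mapsto2\omega-\tau$. The composition is the irrational rotation by $2\omega$. So both conditions hold if and only if $\lambda$ is a multiple of Lebesgue measure.
\end{proof}

\subsection{The set of quantum equilibria is not closed}

\begin{theorem}\label{thm:main}
The game $G$ of CHSH size and the social payoff \eqref{eq:spo} have the following properties.
\begin{enumerate}
\item[(a)] An equilibrium with one EPR pair and continuously distributed signals has $\SPO=0$.
\item[(b)] Every correlation in $\QU_\infty(G)$ has $\SPO<0$.
\item[(c)] The shortfall $\Delta(D)=-\max_{\QU_D(G)}\SPO$ satisfies $\Delta(D)=O(1/D)$ and $\Delta(D)=\Omega(D^{-b})$ for some constant $b$.
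\end{enumerate}
In particular, neither $\QU(G)$ nor $\QU_\infty(G)$ is closed.
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:reduce}(a) to $\mu^*$.

(b) By Lemma~\ref{lem:reduce}(b) and \eqref{eq:spo}, we have $\SPO\le0$. Equality forces the associated circle equilibrium to be $\mu^*$. Under $\mu^*$, the pair $(\cos\theta,\cos\phi)$ has non-atomic marginals. It lies in a compact set that has at most four points over each value of $\cos\theta$. This set is null for the product of the marginals, contradicting absolute continuity.

(c) \emph{Upper bound.} Choose $N$ with $(2N+1)\omega\bmod\pi\in(0,\pi/4)$. Such $N$ occur with bounded gaps. For $|j|\le N$, put mass $w(\tau_j)$ at $\gamma(\tau_j)$, where $\tau_j=2j\omega$. By \eqref{eq:odd}, the contributions of $j$ and $-j$ to the constraint of player 1 cancel. The contributions of $j$ and $1-j$ to the constraint of player 2 also cancel. Only the contribution of $j=-N$ to the latter is left.

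Let $y^*=Y(\tau_{-N})$. By the choice of $N$, and because $q_2<0$, the number $R_2^\eps(\gamma(\tau_{-N}))$ has the sign of $y^*$. Also $|y^*|$ is bounded away from zero. On the other hand, $R_2^\eps(0,y^*)=-ry^*/c_2$. So an extra atom of bounded mass at $(0,y^*)$ restores the constraint of player 2.

Now add the mirror image of the whole measure under $z\mapsto-z$. The two extra atoms cancel in the constraint of player 1 at $x=0$. After normalization we have a balanced distribution with $O(N)$ atoms and mass $O(1/N)$ off the curve. Lemma~\ref{lem:reduce}(a) turns it into an equilibrium of dimension $O(N)$ with $\SPO=-\EE L=-O(1/N)$.

\emph{Lower bound.} Consider an equilibrium of dimension $D$ and its circle equilibrium. Since $|x|$ takes at most $4D$ values, it avoids an open interval $I\subset[0,\frac12]$ of length $1/(10D)$. Take a smooth even bump function $\chi\ge0$ supported in $I\cup-I$, with $\int\chi=\Omega(1/D)$ and $\|\chi\|_{C^j}=O(D^j)$ for each fixed $j$.

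Apply Lemma~\ref{lem:linear}(a) to $e=\chi\circ X$. We get $\hat\kappa=\EE_{\mu^*}\chi=\Omega(1/D)$, and functions $\hat F_i$ with $C^2$ norm $O(D^j)$ for a fixed $j\ge1$. Write $\hat F_1=\hat f_1\circ X$ and $\hat F_2=\hat f_2\circ Y$, and extend $\hat f_1,\hat f_2$ by constants. The function
\[
\chi(x)-\hat f_1(x)R_1^\eps-\hat f_2(y)R_2^\eps-\hat\kappa
\]
vanishes on $\gamma$ and is $O(D^j)$-Lipschitz on $\cK/\eps$. Its mean in our equilibrium is $-\hat\kappa$. Hence
\[
\Omega(1/D)\le O(D^j)\,\EE\dist(z,\gamma)\le O(D^j)\sqrt{\EE L},
\]
which gives the bound with $b=2j+2$.

Finally, the equilibria from the upper bound have a limit correlation with $\SPO=0$. By (b), it lies outside $\QU_\infty(G)$.
\end{proof}

\section{Impact on social welfare}\label{sec:welfare}

\subsection{Two-player games need unbounded dimension}

\begin{theorem}\label{thm:welfare}
For every $D$ there is a game $G'$ of CHSH size with integer payoffs in which some correlation in $\QU(G')$ has strictly larger social welfare than all correlations in $\QU_D(G')$.
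\end{theorem}

\begin{proof}
Let $G_M$ have the payoffs $v_i=\alpha^{(i)}_{t_1t_2}a_1a_2$, where
\[
\alpha^{(1)}=\begin{pmatrix}M&b_1\\h&1\end{pmatrix},\qquad
\alpha^{(2)}=\begin{pmatrix}M&k\\b_2&1\end{pmatrix},\qquad
b_1=\frac{2s_{01}}{s_{11}}-k,\qquad b_2=\frac{2s_{10}}{s_{11}}-h .
\]
Its social welfare is an increasing affine function of
\[
W=\SPO-Ms_{11}(1-C_{00}).
\]
Write $\Delta=\Delta(D)>0$.

For large $M$, every correlation in $\QU_D(G_M)$ has $W<-\Delta/2$. Otherwise we could take a convergent sequence of counterexamples with $M\to\infty$. The limit has $C_{00}=1$, and the types $1$ have the same incentives in $G_M$ as in $G$. So the limit is in $\QU_D(G)$ and has $\SPO\ge-\Delta/2$, a contradiction.

Next take the finite equilibrium from Theorem~\ref{thm:main}(c), with $N$ so large that $\SPO>-\Delta/4$. We deform it into an equilibrium of $G_M$. View the signals as vertices and the atoms as edges. The atoms $\tau_0,\tau_1,\tau_{-1},\dots,\tau_N,\tau_{-N}$, followed by the extra atom, form a path. It ends at the signal $\theta=0$ of player 1, where it meets its mirror image. We give distinct vertices distinct names as signals.

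On an edge $e$ with mass $w_e$ and angles $\theta_e,\phi_e$, let the mediator rotate the qubit of player 2 so that his measurement angles increase by $\psi_e=\xi_e/M$. As in Lemma~\ref{lem:reduce}(a), we have an equilibrium if the following sums over incident edges are positive reals:
\begin{align*}
\text{at each vertex of player 1:}&\quad
\sum_ew_e(M+b_1e^{i\phi_e})e^{i\psi_e},&&\sum_ew_e(h+e^{i\phi_e})e^{i(\psi_e-\theta_e)};\\
\text{at each vertex of player 2:}&\quad
\sum_ew_e(M+b_2e^{i\theta_e})e^{-i\psi_e},&&\sum_ew_e(k+e^{i\theta_e})e^{-i(\psi_e+\phi_e)}.
\end{align*}
The real parts are positive for large $M$, bounded $\xi_e$ and small changes of the other data. The imaginary parts are smooth in $1/M$. At $1/M=0$, their vanishing means the original balance condition together with
\[
\sum_ew_e(\xi_e+b_1\sin\phi_e)=0\qquad\text{or}\qquad\sum_ew_e(-\xi_e+b_2\sin\theta_e)=0,
\]
according to the owner of the vertex.

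We solve these equations one vertex at a time along the path, using the ordinary implicit function theorem at $1/M=0$. At the first vertex we solve for its angle $\theta$ and for $\xi_e$ on its only edge. The Jacobian is triangular, with diagonal entries $-w_e|h+e^{i\phi_e}|$ and $w_e$. At each later vertex before the last, we solve for $w_e$ and $\xi_e$ on the outgoing edge. The Jacobian is again triangular. Its diagonal entries are $\pm w_e$ and a nonzero multiple of the owner's $R_i^\eps$ on that edge. The latter is nonzero by \eqref{eq:odd}, or by $y^*\ne0$ for the extra atom. On the mirror path we negate all angles, including the $\psi_e$. The imaginary parts at the common last vertex then cancel.

The resulting equilibria have $C_{00}=1-O(M^{-2})$, so $W>-\Delta/4$ for large $M$. This proves the strict inequality for $G_M$. The deformed equilibrium depends continuously on $(M,h,k,b_1,b_2)$. By compactness, the maximal welfare in dimension $D$ is upper semicontinuous in the payoffs. So the inequality survives a perturbation to rational values, and we then clear denominators.
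\end{proof}

\subsection{A third player turns the shortfall into a gap}

The definitions of Section~\ref{sec:prel} extend to three players in the obvious way.

\begin{theorem}\label{thm:three}
For every $\delta\in(0,\frac12)$ there is a three-player game with $2,2,1$ types, binary actions and real payoffs in $[0,2]$ with the following properties. Every quantum correlated equilibrium, of finite or infinite dimension, has social welfare $\delta$. An equilibrium with one EPR pair and continuous signals has social welfare at least $2-\delta$.
\end{theorem}

\begin{proof}
Choose $\lambda>0$ such that $\lambda|v_1|,\lambda|v_2|,\lambda|v|\le\delta$ in $G$. The third player chooses \emph{in} or \emph{out}. The payoffs are $(0,0,\delta)$ after \emph{out}, and $(1+\lambda v_1,\,1+\lambda v_2,\,\delta+\lambda v)$ after \emph{in}.

Suppose that she plays \emph{in} with probability $q>0$ in a quantum correlated equilibrium. Only this event affects the incentives of the first two players. So their state conditioned on it, with their measurements, is an equilibrium of $G$. By Theorem~\ref{thm:main}(b), her payoff is $\delta+q\lambda\,\SPO<\delta$, and she gains by playing \emph{out}. Hence $q=0$ and the welfare is $\delta$.

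Now let the first two players follow Theorem~\ref{thm:main}(a), and let the third, who receives no advice, play \emph{in}. She is indifferent, so this is an equilibrium. Its welfare is at least $2(1-\delta)+\delta$.
\end{proof}

It is shown in \cite{AFRSW} that classical advice with finitely many values can be stored in the shared state. By Theorem~\ref{thm:three}, this fails for continuous advice that accompanies an entangled pair, even if the state may be infinite-dimensional and the welfare only has to be approximated.

\subsection{Smaller games}

\begin{proposition}\label{prop:small}
Let $G'$ be a two-player game with at most two types and two actions per player. If some player has only one type or only one action, then $\QU(G')=\QU_{D_0}(G')$ for an absolute constant $D_0$. In particular, this set is compact.
\end{proposition}

\begin{proof}
If a player has one action, the other simply mixes over best responses, and no advice is needed. So suppose that player 2 has one type. We may replace his system by the outcome of his measurement. His equilibrium conditions then become linear inequalities on the correlation.

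Make the measurements of player 1 projective as in Lemma~\ref{lem:reduce}. They are block diagonal with blocks of size at most two \cite{Halmos}, and she must be best responding in each block. Let $\mathcal C$ be the compact set of correlations in which she holds a qubit, player 2 follows a classical recommendation, and she best responds. Every equilibrium correlation lies in the convex hull of $\mathcal C$ and satisfies the inequalities of player 2.

Conversely, by Carath\'eodory's theorem, any such correlation is a mixture of a bounded number of points of $\mathcal C$. Revealing the index of the point to player 1 alone gives an equilibrium of bounded dimension.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

Incentive constraints make quantum advice unbounded in the smallest Bell scenario. The entanglement in our examples is a single EPR pair, and what grows is the private classical information that tells each player how to measure it. Several questions remain.

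\begin{enumerate}
\item \textit{Explicit payoffs.} Is there a game of CHSH size with integer payoffs whose set of quantum correlated equilibria is not closed? Our proof of Theorem~\ref{thm:main} tunes real parameters.
\item \textit{Welfare in a single two-player game.} The game in Theorem~\ref{thm:welfare} depends on $D$. Is there one game of CHSH size in which the supremum of the social welfare itself is not attained?
\item \textit{The rate.} What is the true decay of $\Delta(D)$, and how slow can it be among games of CHSH size?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AMP} A.~A.~Abbott, M.~Mhalla and P.~Pocreau. Improving social welfare in non-cooperative games with different types of quantum resources. arXiv:2211.01687.
\bibitem{ABST} I.~Arieli, Y.~Babichenko, F.~Sandomirskiy and O.~Tamuz. Feasible joint posterior beliefs. arXiv:2002.11362.
\bibitem{AFRSW} V.~Auletta, D.~Ferraioli, A.~Rai, G.~Scarpa and A.~Winter. Belief-invariant and quantum equilibria in games of incomplete information. arXiv:1605.07896.
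\bibitem{Beigi} S.~Beigi. Separation of quantum, spatial quantum, and approximate quantum correlations. arXiv:2004.11103.
\bibitem{Coladangelo} A.~Coladangelo. The $I_{3322}$ Bell inequality requires infinite dimensions. arXiv:2609.06038.
\bibitem{CS} A.~Coladangelo and J.~Stark. An inherently infinite-dimensional quantum correlation. \emph{Nature Communications} 11, 2020.
\bibitem{Douglas} S.~Douglas. The I3322 quantum value is attained spatially but not in finite dimension. arXiv:2609.05555.
\bibitem{DPP} K.~Dykema, V.~I.~Paulsen and J.~Prakash. Non-closure of the set of quantum correlations via graphs. arXiv:1709.05032.
\bibitem{Halmos} P.~R.~Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.} 144:381--389, 1969.
\bibitem{Hamilton} R.~S.~Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.} 7:65--222, 1982.
\bibitem{LaMura} P.~La~Mura. Correlated equilibria of classical strategic games with quantum signals. arXiv:quant-ph/0309033.
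\bibitem{Masanes} Ll.~Masanes. Extremal quantum correlations for $N$ parties with two dichotomic observables per site. arXiv:quant-ph/0512100.
\bibitem{Moser} J.~Moser. Convergent series expansions for quasi-periodic motions. \emph{Math. Ann.} 169:136--176, 1967.
\bibitem{Pappa} A.~Pappa, N.~Kumar, T.~Lawson, M.~Santha, S.~Zhang, E.~Diamanti and I.~Kerenidis. Nonlocality and conflicting interest games. \emph{Phys. Rev. Lett.} 114:020401, 2015.
\bibitem{Pauwels} J.~Pauwels. The quantum supremum of the $I_{3322}$ Bell inequality is not attained in finite dimension. arXiv:2608.29734.
\bibitem{Slofstra} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum of Mathematics, Pi} 7:e1, 2019.
\bibitem{SOP} N.~D.~Stein, A.~Ozdaglar and P.~A.~Parrilo. Structure of extreme correlated equilibria: a zero-sum example and its implications. arXiv:1002.0035.
\bibitem{WSW} Y.~X.~Wang, G.~Scarpa and A.~Winter. Playing Bayesian games better with separable quantum states than with any classical correlation. arXiv:2607.09477.
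\bibitem{Zehnder} E.~Zehnder. Generalized implicit function theorems with applications to some small divisor problems, I. \emph{Comm. Pure Appl. Math.} 28:91--140, 1975.
\end{thebibliography}

\end{document}
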